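# Most Probable Explanations In Bayesian Networks: The Cost Of A Digit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the complexity of explanation problems depends on the number of digits with which the probabilities in a Bayesian network are specified. For a network with $n$ variables and $b$-bit probabilities, the governing quantity turns out to be the number $r=\Theta(2^b/b)$ of primes up to $2^b$. For $b=O(\log n)$, deciding whether a variable has a given value in a most probable explanation (MPE) is complete for polynomial time with $O(r\log n)$ queries to NP. At bounded treewidth, the $k$-th MPE can be found in polynomial time with exponent $O(r)$, which is optimal under the Exponential Time Hypothesis. Conditional MPE is in PP for every fixed $b$, again with exponent $O(r)$, and relative to an oracle this exponent is optimal as well. Consequently, the published claim that unrestricted conditional MPE belongs to PP has no relativizing proof. Relative to the same oracle, the problem is not $\mathsf{P^{NP}}$-hard under many-one reductions either.

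## 1 Introduction

The probabilities in a diagnostic or cognitive model are typically elicited from experts or estimated from limited data, and are written down with a few digits. The effect of such imprecision on the *answers* given by a Bayesian network has been studied in some depth [5,6]. In this paper we study its effect on the *complexity* of finding an explanation.

The question is prompted by Kwisthout's overview of explanation problems [1]. That overview recalls that optimization problems tend to need polynomially many NP queries if they involve weights, and only logarithmically many if they do not. MPE is placed in the first group (Results 5 and 6 in [1], from [2,3]). However, the proof uses probabilities with as many bits as there are propositional variables, whereas the example network in [1] needs two decimals. What lies in between?

For an *additive* objective with $b$-bit weights, binary search needs $O(b+\log n)$ queries, so $O(\log n)$ bits add nothing. We show that probabilities behave very differently: each additional bit roughly *doubles* the number of queries, and $\epsilon\log n$ bits already give the full power of $\mathsf{P^{NP}}$. We also determine the dependence on precision for two other problems in [1], the $k$-th MPE at bounded treewidth and conditional MPE.

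The last problem holds a surprise. It is listed as PP-complete (Result 4 in [1], from [4]). We prove membership in PP for every fixed precision, but show that it fails relative to an oracle once the precision is unbounded. This does not refute the unrelativized claim. It does exclude every proof of it that remains valid when the network may contain black-box nodes.

To our knowledge, precision has not been analyzed in this way before. The NP-completeness of threshold MPE [8] and the treewidth algorithm for small $k$ [9] do not depend on it. It is classical that products of small primes can make a problem strongly NP-hard [11], and Wojtczak [12] obtained a similar effect from sums of small fractions. Neither result determines a number of queries. The closest precedent for our oracle is Beigel's separation of $\mathsf{P^{NP}}$ from PP [10]. His result does not transfer by a reduction, since we show that conditional MPE is not $\mathsf{P^{NP}}$-hard relative to our oracle.

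Section 2 contains preliminaries. Sections 3, 4 and 5 treat MPE, its enumeration variant and its conditional variant, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Bayesian networks

A network has $n$ variables, each with a number of values bounded by a constant. The variables are partitioned into an evidence set with observed values $\mathbf e$ and an explanation set. An *explanation* is a joint value assignment $\mathbf m$ to the latter. We write $|I|$ for the length of an instance, and $\log$ for the binary logarithm.

A network has *precision* $b\ge1$ if all entries of its conditional probability tables (CPTs) are multiples of $2^{-b}$. We assume that they are written out with $b$ fractional bits. Throughout, $r=r(b)$ is the number of primes $p\le 2^b$. Call an integer *$K$-smooth* if it is a product of these primes in which every exponent is at most $K$. There are $(K+1)^r$ such integers.

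The *weight* of an explanation $\mathbf m$ is $2^{bn}\Pr(\mathbf m,\mathbf e)$. This is a product of $n$ integers from $\{0,\dots,2^b\}$, so every positive weight is $bn$-smooth.

We use a weighted version of the usual encoding of circuits in networks [1,13]. Let $C$ be a Boolean circuit with an acceptance output and a number of *weight outputs*, each labeled with a prime $p\le2^b$. The network $\mathcal B_C$ has a uniformly distributed root for each input and a deterministic node for each gate. Each weight output with label $p$ has a child that is TRUE with probability $p/2^b$ if the output is 1, and with probability $1/2^b$ otherwise. The evidence states that $C$ accepts and that all these children are TRUE.

The explanations of positive probability then correspond to the accepted inputs. Their probabilities are proportional to the product of the labels of the weight outputs that are 1. The network is binary and has precision $b$. For ordinary circuits its indegree is at most two.

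### 2.2 Computational complexity theory

$\mathsf{P}^{\mathsf{NP}[O(z)]}$ is the class of languages decidable in polynomial time with $O(z(n))$ adaptive NP queries on inputs of length $n$. Hardness of decision problems refers to polynomial-time many-one reductions.

Probabilistic machines use fair coins and accept an input if their acceptance probability exceeds $\frac12$. PP is closed under polynomial-time truth-table reductions, relative to every oracle [14].

The Exponential Time Hypothesis (ETH) implies that, for some $s>0$, ONE-IN-THREE SAT with $\mu$ clauses cannot be solved in time $O(2^{s\mu})$. This follows from sparsification [15] and the standard linear reduction from 3SAT.

We need two published facts about polynomials. The first is the degree bound of Nisan and Szegedy [16], combined with symmetrization. Here $e_i$ denotes the $i$-th unit vector.

**Lemma 1 ([16])** *Let $P$ be a real polynomial of degree at most $\Delta$ whose values on $\{0,1\}^\ell$ lie in an interval of length $\omega$. Let $\gamma>0$. If the differences $P(e_i)-P(0)$ are all at least $\gamma$, or all at most $-\gamma$, then $\ell\le\Delta^2(1+\omega/\gamma)$.*

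**Lemma 2 (Hermite; see [17, Ch. 4])** *Let $f$ be a monic real polynomial of degree $D$ with companion matrix $C$, and let $h$ be a real polynomial. The symmetric matrix*
$$H(f,h)=\big(\operatorname{tr}(h(C)\,C^{i+j})\big)_{0\le i,j<D}$$
*has signature (number of positive minus number of negative eigenvalues) $\sum_\rho\operatorname{sign}h(\rho)$, where $\rho$ ranges over the distinct real roots of $f$.*

## 3 MPE

We consider the decision variant from [1,3], with an explicit convention for ties.

**MPE-D′**
**Instance:** A network, evidence $\mathbf e$, and a variable $M$ in the explanation set with a designated value.
**Question:** Does $M$ take that value in some explanation of maximal, positive probability?

A *precision function* is a nondecreasing function $b(n)$, computable in time polynomial in $n$, with $1\le b(n)=O(\log n)$. It restricts the problem to instances in which a network with $n$ variables has precision $b(n)$.

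The weights of explanations are spaced very irregularly. This obstructs both a binary search over the possible weights and an explicit encoding of numbers as weights. One lemma will remove both obstacles.

A *ladder* of length $z$ is a sequence of pairs $(u_i,v_i)$ of positive integers such that
$$u_i/v_i>\prod_{h<i}u_h/v_h\qquad(i=1,\dots,z).$$
In particular, all ratios exceed 1. For $a\in\{0,1\}^z$, let $\operatorname{val}(a)=\prod_{a_i=1}u_i\prod_{a_i=0}v_i$. Then $\operatorname{val}(a)$ increases strictly with $a$, read as a binary number with most significant bit $a_z$.

For a set $S$ of integers, define its set of *scales*, and the *digit* of an integer at scale $j$, by
$$J(S)=\{\lfloor\log(u-v)\rfloor: u,v\in S,\ u>v\},\qquad d_j(v)=\lfloor v/2^j\rfloor \bmod 5 .$$

**Lemma 3** *Let $S\subseteq[2^t,2^{t+1})$ be a set of integers.*

*(a) If $u>v$ are in $S$ and $j=\lfloor\log(u-v)\rfloor$, then $d_j(u)\ne d_j(v)$. Hence $|S|\le5^{|J(S)|}$.*

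*(b) There is a ladder of length $\lceil|J(S)|/3\rceil$ consisting of elements of $S$.*

**Proof.** Part (a) holds because $\lfloor u/2^j\rfloor-\lfloor v/2^j\rfloor\in\{1,2\}$. For (b), a pair $u>v$ with scale $j$ satisfies
$$2^{j-t-1}<\frac{u-v}{u}\le\ln\frac uv\le\frac{u-v}{v}<2^{j-t+1}.$$
Choose a pair for every third element of $J(S)$, in increasing order. Each logarithm is then more than twice the previous one, so it exceeds the sum of all previous ones. $\square$

**Theorem 4** *For every precision function $b(n)$, MPE-D′ is complete for $\mathsf P^{\mathsf{NP}[O(r(b(n))\log n)]}$. Hardness holds for binary networks with indegree at most two.*

**Proof.** To prove membership, we first use $O(\log n)$ queries to find the largest $t$ such that some explanation has weight at least $2^t$. We reject if all weights are zero. Let $S$ be the set of weights in $[2^t,2^{t+1})$.

The set $S$ has few scales. Its ladder from Lemma 3(b) has length $z\le t\le bn$, and the $2^z$ numbers $\operatorname{val}(a)$ are distinct and $(bn)^2$-smooth. Therefore $2^z\le((bn)^2+1)^r$, and $|J(S)|\le 3z=O(r\log n)$.

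Whether $S$ has at least a given number of scales is an NP question, since each scale is witnessed by two explanations. We can thus find $\sigma=|J(S)|$ with $O(\log n)$ further queries. We now use the census technique (cf. [18]). An NP machine that is given $t$ and $\sigma$ can guess $\sigma$ distinct scales with their witnesses, and every successful guess yields exactly the list $j_1>\dots>j_\sigma$ of all scales. Later queries may therefore refer to $j_h$, although we never learn its value.

We determine the digits of $\max S$ at $j_1,\dots,j_\sigma$ in turn. Let $S_h$ consist of the elements of $S$ that have the same digits as $\max S$ at $j_1,\dots,j_{h-1}$. By Lemma 3(a), any two elements of $S_h$ differ by less than $2^{j_h+1}$. The numbers $\lfloor v/2^{j_h}\rfloor$ for $v\in S_h$ thus lie among three consecutive integers.

Five queries reveal which residues modulo 5 occur among these numbers. The digit of $\max S$ is the unique occurring residue $c$ for which neither $c+1$ nor $c+2$ occurs. After $\sigma$ rounds, the digits identify $\max S$ within $S$. One last query asks for an explanation whose weight lies in $S$ and has these digits, and in which $M$ has the designated value. In total we use $5\sigma+O(\log n)$ queries.

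To prove hardness, consider a polynomial-time machine that makes $z\le c\,r\log n$ queries to SATISFIABILITY on an input of length $n$. Here $c$ is an integer constant, $b=b(n)$ and $r=r(b)$. We may assume that it makes exactly $z$ queries, whatever the answers. Put $K=\max\{n^{28c},(rb)^2\}$, which is polynomial in $n$.

There is a ladder of $K$-smooth numbers of length at least $(r\log K)/28\ge z$. If $r=1$, take the pairs $(2^{2^{i-1}},1)$ with $2^{i-1}\le K$. If $r\ge2$, the $K$-smooth numbers lie in $rbK+1$ intervals of the form $[2^t,2^{t+1})$. One of these intervals contains at least
$$\frac{(K+1)^r}{rbK+1}\ge K^{r-3/2}\ge K^{r/4}$$
of them. Lemma 3 then gives a ladder of length at least $(r\log K)/(12\log5)$, as required.

This argument does not construct the ladder, so we make the ladder part of the explanation. Let $C$ be a circuit whose input consists of:

- $z$ pairs of $K$-smooth numbers, given by their exponents;
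- a string $a$ of answers, with $a_z$ answering the first query and $a_1$ the last;
- a truth assignment for each query.

The circuit simulates the machine with answers $a$. It accepts if the pairs form a ladder and every query answered 'yes' is satisfied by its truth assignment. It has $zK$ weight outputs for each prime $p\le 2^b$, and sets as many of them to 1 as the exponent of $p$ in $\operatorname{val}(a)$. A further gate $M$ computes the verdict of the machine. All numbers involved have polynomially many bits, so $C$ can be built in polynomial time.

As in Krentel's argument [7], the correct answer string $a^*$ is the largest one that occurs in an accepted input. Indeed, at its first deviation from $a^*$, a larger string answers 'yes' to an unsatisfiable query. In an accepted input with $a\ne a^*$, we can keep the ladder, replace $a$ by $a^*$ and supply the required truth assignments. This strictly increases the probability in $\mathcal B_C$.

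Every most probable explanation therefore contains $a^*$, whichever ladder it uses, and gives $M$ the correct value. After padding, $\mathcal B_C$ has at least $n$ variables, so its precision is admissible. $\square$

**Result 5** *MPE-D′ is $\mathsf P^{\mathsf{NP}[O(\log n)]}$-complete for every fixed precision. For every $\epsilon>0$ and precision $\max\{1,\lfloor\epsilon\log n\rfloor\}$, MPE-D′ is $\mathsf{P^{NP}}$-complete, and finding an MPE is $\mathsf{FP^{NP}}$-complete under metric reductions.*

For the second sentence, pad the input until the machine makes at most $n^{\epsilon/2}$ queries, and note that an MPE reveals $a^*$. This reduces the precision needed in [2,3] from polynomially many bits to logarithmically many. By Theorem 4, precision $o(\log n)$ cannot suffice for $\mathsf{P^{NP}}$-hardness unless every language in $\mathsf{P^{NP}}$ can be decided with $n^{o(1)}$ queries.

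## 4 Enumeration variants

At bounded treewidth, Sy's algorithm [9] finds the $k$-th MPE in time proportional to $k$, which may be exponential in $n$. Bounding the precision removes this dependence.

**KTH MPE**
**Instance:** A network, evidence $\mathbf e$, and a number $k$ in binary.
**Output:** The $k$-th explanation in order of nonincreasing probability, with ties broken lexicographically, or $\perp$ if fewer than $k$ explanations have positive probability.

**Theorem 6** *Given a tree-decomposition of width $w$ of the moralized graph, KTH MPE with precision $b$ can be solved in time $2^{O(w)}|I|^{O(r(b))}$. Assuming ETH, there is a $\delta>0$ such that, for every sufficiently large $b$, it cannot be solved in time $O(|I|^{\delta r(b)})$, even on forests of binary variables.*

**Proof.** Introduce an indeterminate $\xi_p$ for each prime $p\le 2^b$. Replace each nonzero CPT entry $2^{-b}\prod_p p^{k_p}$ by the monomial $\prod_p\xi_p^{k_p}$, and run sum-product variable elimination over polynomials. Every intermediate polynomial has at most $(bn+1)^r$ terms, with coefficients of $O(n)$ bits.

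The final coefficients count the explanations of each positive weight. Sorting the weights gives the weight of the $k$-th explanation and its rank among explanations of that weight. We recover the explanation by fixing the variables in order and repeating the count.

For the lower bound, take a ONE-IN-THREE SAT instance with $\mu$ clauses and at most $3\mu$ variables. Assign to each clause a different pair $(p,j)$, where $p\le2^b$ is prime and $0\le j<\lceil\mu/r\rceil$. Create a uniformly distributed root for each variable. For each literal of the clause $(p,j)$, attach $4^j$ leaves to the corresponding root, all observed to be TRUE. Each leaf is TRUE with probability $p/2^b$ if the literal holds, and with probability $1/2^b$ otherwise. This network is a forest, and for fixed $b$ it has size $\mu^{O(1)}4^{\mu/r}$.

The probability of a truth assignment is proportional to $\prod_{(p,j)}p^{\,\tau_{p,j}4^j}$, where $\tau_{p,j}\le3$ is the number of true literals in the clause $(p,j)$. By uniqueness of prime factorization and of base-four notation, the probability determines all $\tau_{p,j}$. The solutions are therefore exactly the explanations with one particular, known probability. Binary search over $k$ decides whether this probability occurs, using $O(\mu)$ calls to KTH MPE.

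Let $s$ be the constant from Section 2.2 and put $\delta=s/4$. For large $b$, constructing the network and evaluating an explanation take time $O(|I|^{\delta r})$. An algorithm with this running time would thus solve ONE-IN-THREE SAT in time $\mu^{O(r)}2^{s\mu/2}$, contradicting ETH. $\square$

Thus fixing the treewidth and the precision makes KTH MPE polynomial for arbitrary $k$. Under ETH, however, the problem is not fixed-parameter tractable for these two parameters.

## 5 Conditional MPE

**MPEE-D**
**Instance:** A network, evidence $\mathbf e$, and a rational number $0\le q<1$.
**Question:** Is $\max_{\mathbf m}\Pr(\mathbf m,\mathbf e)>q\Pr(\mathbf e)$?

For $\Pr(\mathbf e)>0$, this asks whether some explanation has posterior probability above $q$. The problem is PP-hard [4], and it lies in $\mathsf{P^{PP}}$ since both sides can be computed with a PP oracle.

We relativize it in the same way as circuit satisfiability. For an oracle $A$, an instance of MPEE-D$^A$ may contain *oracle nodes*. Such a node is binary, has an ordered list of binary parents and no table, and is TRUE exactly when the string of its parents' values belongs to $A$. With access to $A$, we can still evaluate $\Pr(\mathbf m,\mathbf e)$ in polynomial time.

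**Theorem 7** *For every oracle $A$ and every fixed $b$, MPEE-D$^A$ with precision $b$ is decided by a probabilistic oracle machine in time $|I|^{O(r(b))}$. In particular, it is in $\mathsf{PP}^A$.*

**Proof.** The answer is 'yes' exactly when, for some $bn$-smooth number $v$, both of the following hold: some explanation has weight at least $v$, and $q$ times the total weight is less than $v$. The first condition is in $\mathsf{NP}^A\subseteq\mathsf{PP}^A$ and the second is in $\mathsf{PP}^A$. If instances are padded to length at least $(bn+1)^r$, this is a single polynomial-time truth-table reduction that works for all $b$. Now apply [14]. $\square$

### 5.1 Comparing a maximum with a count

MPEE-D compares a maximum with a sum. We will show that a probabilistic machine for this task yields a polynomial in one extra variable $t$ whose real roots in $[0,1]$ locate the maximum. The next lemma shows that such a polynomial cannot be simple. Hermite's matrix lets us eliminate $t$ and compare two maxima, after which we use the doubling argument of Beigel [10]. The approximation of the sign function goes back to Newman [19] and was brought to PP in [20].

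For nonzero $x\in\{0,1\}^N$, let $\operatorname{top}(x)$ be the largest $i$ with $x_i=1$. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 8** *There is a constant $c_1\ge1$ with the following property. Let $I_1,\dots,I_N$ be disjoint closed intervals in $(0,1)$, ordered from left to right. Let $T\ge2$, and let $Q\in\mathbb Z[x_1,\dots,x_N,t]$ have degree at most $T$ and norm at most $2^{3T+2}$. Suppose that, for all nonzero Boolean $x$ and all $t\in[0,1]$,*

- *$Q(x,t)\ge\frac12$ if $t$ lies to the left of $I_{\operatorname{top}(x)}$, and*
- *$Q(x,t)\le-\frac12$ if $t$ lies to the right of $I_{\operatorname{top}(x)}$.*

*Then $N\le T^{c_1}$.*

**Proof.** Let $x,x'$ be nonzero Boolean vectors, and put
$$D=T+1,\qquad f(t)=t^D+4Q(x,t),\qquad g(t)=Q(x',t).$$
The polynomial $f$ is monic of degree $D$. Within $[0,1]$, it is positive to the left of $I_{\operatorname{top}(x)}$ and negative to the right. So it has a root in $[0,1]$, and all its roots in $[0,1]$ lie in $I_{\operatorname{top}(x)}$.

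Consider the block diagonal matrix
$$H=H(f,g)\oplus H(f,t(1-t)g)$$
of order $2D$. By Lemma 2, the contributions to its signature from roots outside $[0,1]$ cancel, and each root $\rho\in(0,1)$ contributes $2\operatorname{sign}g(\rho)$. Hence the signature is at least $2$ if $\operatorname{top}(x')>\operatorname{top}(x)$, and at most $-2$ if $\operatorname{top}(x')<\operatorname{top}(x)$.

The entries of $H$ are integer polynomials in $(x,x')$ of degree $O(T^2)$. At Boolean points they have absolute value at most $2^{O(T^2)}$. The product of the nonzero eigenvalues is, up to sign, a coefficient of the characteristic polynomial, and so is a nonzero integer. Consequently, there is an integer $E=O(T^3)$, independent of $x$ and $x'$, such that every nonzero eigenvalue satisfies $2^{-E}\le|\lambda|\le2^E$. Define
$$\phi(\lambda)=\prod_{j=0}^{2E}(2^E\lambda+2^j)^{2D},\qquad \alpha(\lambda)=\phi(\lambda)-\phi(-\lambda),\qquad\beta(\lambda)=\phi(\lambda)+\phi(-\lambda).$$
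The polynomial $\beta$ is positive on $\mathbb R$, and $\alpha/\beta$ is odd.

For $2^{-E}\le\lambda\le2^E$, every factor of $\phi(-\lambda)/\phi(\lambda)$ lies in $[0,1]$. The factor with $2^j\le2^E\lambda<2^{j+1}$ is at most $9^{-D}$. Thus $\alpha/\beta$ differs from the sign function by at most $2\cdot9^{-D}$ at every eigenvalue, including zero. The sum of $\alpha/\beta$ over the eigenvalues therefore differs from the signature by at most $4D\,9^{-D}<1$. It follows that
$$R(x,x')=\operatorname{tr}\big(\alpha(H)\operatorname{adj}\beta(H)\big)=\det\beta(H)\sum_{i=1}^{2D}\frac{\alpha(\lambda_i)}{\beta(\lambda_i)}$$
has the sign of $\operatorname{top}(x')-\operatorname{top}(x)$ whenever that difference is nonzero. The first expression shows that $R$ is an integer polynomial of degree $\Delta=T^{O(1)}$, with $|R|\le2^{T^{O(1)}}$ at Boolean points.

Start from $x=e_1$ and $x'=e_2$, where $|R|\ge1$. Divide the later positions into consecutive blocks of length $\ell=5\Delta^2+1$. In each step, use the next block in the vector that currently has the smaller top. Setting any nonempty subset of that block to 1 reverses the sign of $R$.

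Let $\gamma$ be the current value of $|R|$. If every subset gave $|R|\le2\gamma$, then Lemma 1 with $\omega=4\gamma$ would give $\ell\le5\Delta^2$. So some subset, necessarily nonempty, more than doubles $|R|$. After all steps, $|R|\ge2^{\lfloor(N-2)/\ell\rfloor}$. Comparison with the upper bound on $|R|$ gives $N\le T^{O(1)}$. $\square$

### 5.2 A limit on what the comparison can express

Divide the positions of a Boolean vector into $N$ consecutive blocks. Call the vector *odd* if it is nonzero and its last nonzero block has an odd index. This is a block version of the predicate in [10].

**Lemma 9** *There is a constant $c_2$ for which the following is impossible when $T\ge1$, $N\ge2T+1$ and every block has at least $c_2T^4$ positions. The functions $F$ and $G$ take integer values in $[0,2^T]$ on Boolean vectors, and:*

- *$F(z)$ is the largest weight of a conjunction satisfied by $z$, in a fixed family of weighted conjunctions of at most $T$ literals that includes the empty conjunction;*
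- *$G$ is a polynomial of degree at most $T$;*
- *$F(z)>G(z)$ exactly when $z$ is odd.*

**Proof.** Let $z$ be odd, let $a=F(z)-G(z)\ge1$, and let $U$ and $V$ be the two blocks after its last nonzero block. Write $z+S$ for $z$ with the positions in $S$ set to 1. We claim that $F-G>2a$ at $z+S$ for some $S\subseteq U\cup V$ that meets $V$. That vector is again odd. Starting in the first block and applying the claim $T$ times then gives $F-G>2^T$, a contradiction.

Suppose the claim fails. Then $G\le F\le G+2a$ at all these vectors. For $W\subseteq U\cup V$ meeting $V$, let $\operatorname{hi}(W)$ and $\operatorname{lo}(W)$ be the maximum and minimum of $G(z+S)$ over the sets $S\subseteq W$ that meet $V$. Put $\omega(W)=\operatorname{hi}(W)-\operatorname{lo}(W)$. Starting from $W=U\cup V$, we will delete $O(T^4)$ positions in all. For large $c_2$, more than $25T^2$ positions remain in each block throughout.

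If $\omega=\omega(W)\ge8a$, perform the following step for $i=1,\dots,3T^2+1$. Choose $S$ attaining $\operatorname{hi}$ for the current set, and a conjunction $C_i$ attaining $F(z+S)$. Let $S_i\subseteq S$ be the set of positions in $U\cup V$ that $C_i$ requires to be 1. Delete all positions mentioned by $C_i$ from the current set.

Let $W'$ be the resulting set, and let $S^*$ attain $\operatorname{lo}(W')$. The sets $S^*,S_1,S_2,\dots$ are pairwise disjoint, and $z+(S^*\cup S_i)$ satisfies $C_i$. The weight of $C_i$ is at least $\operatorname{hi}(W')$, so
$$G(z+(S^*\cup S_i))\ge\operatorname{hi}(W')-2a=G(z+S^*)+\omega(W')-2a .$$
If $\omega(W')>\frac34\omega$, adding any single $S_i$ to $S^*$ increases $G$ by at least $\omega/2$. Apply Lemma 1 with one Boolean variable for each $S_i$. It gives $3T^2+1\le3T^2$, which is false. So $O(T^3)$ deletions reduce $\omega$ by a factor $\frac34$, and after $O(T)$ such rounds we have $\omega(W)<8a$.

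Finally, delete the positions mentioned by a conjunction attaining $F(z)$, and call the remaining set $W$. For $S\subseteq W\cap U$, the distance $\gamma$ from $G(z+S)$ to $[\operatorname{lo}(W),\operatorname{hi}(W)]$ is at most $8a$. Otherwise, Lemma 1 applied to the positions in $W\cap V$, with an interval of length $2\gamma$, would give $|W\cap V|\le3T^2$. All these values $G(z+S)$ thus lie in an interval of length $24a$.

For each $u\in W\cap U$, the vector $z+\{u\}$ is not odd, so
$$G(z+\{u\})\ge F(z+\{u\})\ge F(z)=G(z)+a.$$
Lemma 1 now gives $|W\cap U|\le25T^2$, a contradiction. $\square$

### 5.3 The oracle

**Theorem 10** *There are an oracle $A$ and a constant $\delta>0$ such that:*

*(a) for every $b$, no probabilistic machine with oracle $A$ decides MPEE-D$^A$ with precision $b$ in time $O(|I|^{\delta r(b)})$;*

*(b) MPEE-D$^A$, with unrestricted rational probabilities, is not hard for $\mathsf P^{\mathsf{NP}^A}$, even under many-one reductions with access to $A$.*

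**Proof.** We build $A$ in stages. There is one stage for each combination of $b$, a machine and a clock $c|I|^{\delta r(b)}$, and one for each polynomial-time reduction. A stage uses strings longer than all strings fixed so far. All other strings that are still undecided and relevant to the stage are excluded from $A$.

*Stages for (a).* Let $K$ be a large power of two, and put $L=rbK$, $N=K^r$ and $Y=2^{4L}$. Let $v_1<\dots<v_N<2^L$ be the $(K-1)$-smooth numbers. In particular, $N\le 2^L$.

Construct a circuit with $4L+1$ input bits, all of which feed into one oracle gate. The circuit accepts only if that gate returns 1.

- If the first bit is 0, the remaining bits must also be the exponent vector of some $v_i$, padded with zeros. The weight outputs then represent $v_i$.
- If the first bit is 1, the remaining bits are arbitrary and all weight outputs are 0.

Let $x\in\{0,1\}^N$ and $y\in\{0,1\}^Y$ be the oracle's answers on these two kinds of input. Our instance is the network of this circuit with threshold $q=2^L/Y$. It has precision $b$ and length at most $L^{c_0}$, for an absolute constant $c_0$. We take $\delta=1/(2c_0c_1)$.

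Up to a common factor, there is one explanation of weight $v_i$ for each $x_i=1$, and one of weight 1 for each $y_j=1$. Put $\theta_i=v_i/2^L$ and $\eta=2^{-L}/6$, and let $|y|$ be the number of ones in $y$. If $\operatorname{top}(x)=i$, the answer is 'yes' exactly when
$$\frac{|y|}{Y}<\theta_i-\frac1Y\sum_hx_hv_h .$$
The subtracted term is less than $2^{-2L}\le\eta$. So the answer is 'yes' if $|y|/Y\le\theta_i-\eta$, and 'no' if $|y|/Y\ge\theta_i$. The intervals $I_i=[\theta_i-2\eta,\theta_i+2\eta]$ are disjoint and lie in $(0,1)$.

Suppose that the machine is correct for all $x,y$, and let $T\ge2$ be its time bound on this instance. Since $b$ is fixed, $T^{c_1}=O(L^{r/2})$, whereas $N=(L/rb)^r$. For large $K$ we thus have $T\le T^{c_1}<N$.

For each of the $2^T$ coin sequences, the machine is a decision tree of depth at most $T$ in $(x,y)$. Hence
$$P(x,y)=2^{T+1}\big(\Pr[\text{accept}]-\Pr[\text{reject}]\big)-1$$
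is a multilinear integer polynomial of degree at most $T$ and norm at most $2^{3T+2}$. It is at least $1$ on 'yes'-instances and at most $-1$ on 'no'-instances.

Put $Q(x,t)=P(x,t,\dots,t)$. This is the expectation of $P(x,y)$ when the bits of $y$ are independent with mean $t$. If $t$ lies to the left of $I_{\operatorname{top}(x)}$, Hoeffding's inequality shows that the answer is 'yes' except with probability at most
$$e^{-2Y\eta^2}=e^{-2^{2L}/18}.$$
If $t$ lies to the right, the same holds for 'no'. As $T\le2^L$, this probability times $2^{3T+2}+1$ is at most $\frac12$ for large $K$. So $Q$ satisfies the hypotheses of Lemma 8, contradicting $T^{c_1}<N$. The machine therefore errs for some $(x,y)$, and we extend $A$ accordingly.

*Stages for (b).* Divide the strings of length $2k$, in lexicographic order, into $2^k$ blocks of $2^k$ strings. The language of all $1^k$ for which the characteristic vector of $A$ on these strings is odd lies in $\mathsf P^{\mathsf{NP}^A}$, by binary search.

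Run the given reduction on $1^k$ for large $k$, and exclude from $A$ all undecided strings that it queries. This fixes its output instance and removes only polynomially many positions from each block. Let $z$ be the vector of remaining oracle bits of length $2k$.

Multiply $\max_{\mathbf m}\Pr(\mathbf m,\mathbf e)$ and $q\Pr(\mathbf e)$ by the product of all denominators in the instance, and call the results $F(z)$ and $G(z)$. For fixed $\mathbf m$, the probability $\Pr(\mathbf m,\mathbf e)$ is a constant times a conjunction with at most one literal per oracle node. After adding the empty conjunction with weight zero, $F$ and $G$ have the form required in Lemma 9, with $T$ polynomial in $k$. For large $k$, that lemma gives a vector $z$ on which the reduction is wrong. We extend $A$ accordingly. $\square$

**Result 11** *Relative to this oracle, and for every precision function, MPEE-D is in PP if and only if the precision is bounded. With unrestricted precision it is not in PP and not $\mathsf{P^{NP}}$-hard.*

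Bounded precision is covered by Theorem 7. A polynomial-time machine for unbounded precision would, after padding, handle every fixed $b$ with the same exponent. This contradicts Theorem 10(a).

## 6 Conclusion

In all three problems, the cost of precision is determined by the number of primes that it makes available. This number controls how many NP queries MPE needs, how fast the $k$-th MPE can be found at bounded treewidth (with optimality under ETH), and how much time a probabilistic machine needs for conditional MPE (with optimality relative to an oracle). For the modeler, rounding to a fixed number of bits is thus a real restriction, while allowing logarithmically many already restores the full complexity of MPE.

The effect depends on the absence of intermediate variables. In PARTIAL MAP, a $b$-bit table can be simulated by $b$ fair coins and deterministic gates that are summed out, so one bit is as good as many.

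We leave open whether unrestricted MPEE-D belongs to PP without an oracle. Theorem 7 establishes this for every fixed precision. Theorem 10 shows that the general statement would require a nonrelativizing argument, and we know of none.

## References

[1] Kwisthout, J. (2011) Most probable explanations in Bayesian networks: complexity and tractability. *International Journal of Approximate Reasoning*, **52**, 1452–1469.

[2] Kwisthout, J., Bodlaender, H. L., and van der Gaag, L. C. (2011) The complexity of finding kth most probable explanations in probabilistic networks. *Proceedings of SOFSEM*, LNCS 6543, pp. 356–367.

[3] Kwisthout, J. (2009) *The Computational Complexity of Probabilistic Networks.* PhD thesis, Utrecht University.

[4] De Campos, C. P. and Cozman, F. G. (2005) The inferential complexity of Bayesian and credal networks. *Proceedings of IJCAI*, pp. 1313–1318.

[5] Henrion, M., Pradhan, M., Del Favero, B., Huang, K., Provan, G., and O'Rorke, P. (1996) Why is diagnosis using belief networks insensitive to imprecision in probabilities? *Proceedings of UAI*.

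[6] Chan, H. and Darwiche, A. (2002) When do numbers really matter? *Journal of Artificial Intelligence Research*, **17**, 265–287.

[7] Krentel, M. W. (1988) The complexity of optimization problems. *Journal of Computer and System Sciences*, **36**, 490–509.

[8] Shimony, S. E. (1994) Finding MAPs for belief networks is NP-hard. *Artificial Intelligence*, **68**, 399–410.

[9] Sy, B. K. (1992) Reasoning MPE to multiply connected belief networks using message-passing. *Proceedings of AAAI*, pp. 570–576.

[10] Beigel, R. (1994) Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, **4**, 339–349.

[11] Garey, M. R. and Johnson, D. S. (1979) *Computers and Intractability.* W. H. Freeman. (Problem SUBSET PRODUCT.)

[12] Wojtczak, D. (2018) On strong NP-completeness of rational problems. *Proceedings of CSR*.

[13] Park, J. D. and Darwiche, A. (2004) Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, **21**, 101–133.

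[14] Fortnow, L. and Reingold, N. (1996) PP is closed under truth-table reductions. *Information and Computation*, **124**, 1–6.

[15] Impagliazzo, R., Paturi, R., and Zane, F. (2001) Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, **63**, 512–530.

[16] Nisan, N. and Szegedy, M. (1994) On the degree of Boolean functions as real polynomials. *Computational Complexity*, **4**, 301–313.

[17] Basu, S., Pollack, R., and Roy, M.-F. (2006) *Algorithms in Real Algebraic Geometry*, second edition. Springer.

[18] Kadin, J. (1989) $\mathsf P^{\mathsf{NP}[O(\log n)]}$ and sparse Turing-complete sets for NP. *Journal of Computer and System Sciences*, **39**, 282–298.

[19] Newman, D. J. (1964) Rational approximation to $|x|$. *Michigan Mathematical Journal*, **11**, 11–14.

[20] Beigel, R., Reingold, N., and Spielman, D. (1995) PP is closed under intersection. *Journal of Computer and System Sciences*, **50**, 191–202.
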